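# Minimizing the Arity of General Allocators Is NEXP-Complete, Even for Argumentation Frameworks of Bounded Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general allocator represents all complete labelings of an argumentation framework by three-valued logical expressions, and its arity is the number of variables it uses. We show that deciding whether a finite framework has a general allocator of arity at most $k$ is NEXP-complete. This holds even for frameworks whose bandwidth, and hence degree and treewidth, is bounded by a fixed large constant. Since NP ≠ NEXP, no polynomial-time algorithm finds allocators of minimum arity for these frameworks, although the usual reasoning and counting problems are tractable on them. The value of the minimum arity is much easier to approximate. For bounded treewidth, it can be approximated within a factor of 1.37 in polynomial time. For each fixed pathwidth and each $\varepsilon>0$, there also exists a polynomial-time algorithm with additive error at most $\varepsilon n$, where $n$ is the number of arguments.

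## 1. Introduction

An abstract argumentation framework (AF) in the sense of Dung [2] usually has many complete labelings. Moriguchi and Takahashi [1] represent all of them by one object, a *general allocator*. It gives each argument an expression of Kleene's three-valued logic, so that evaluating the expressions produces exactly the complete labelings.

For instance, let the arguments $1,2,3,4$ all attack one another. With $D=a\neg a\lor b\neg b$, the expressions
$$E(1)=ab\lor D,\quad E(2)=a\neg b\lor D,\quad E(3)=\neg a\,b\lor D,\quad E(4)=\neg a\neg b\lor D$$
form a general allocator, as Table 1 shows.

**Table 1.** Two variables generate the five complete labelings of four mutually attacking arguments.

| $(a,b)$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $(T,T)$ | in | out | out | out |
| $(T,F)$ | out | in | out | out |
| $(F,T)$ | out | out | in | out |
| $(F,F)$ | out | out | out | in |
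| any pair containing $U$ | undec | undec | undec | undec |

The number of variables is the *arity* of the allocator. Section 6.2 of [1] suggests the minimum arity as a basic invariant of a framework. It notes that the arity obtained by equation solving depends on the order of the equations, and it bounds the minimum by the size of a feedback vertex set. This bound can be far from the truth. For $n\ge2$ mutually attacking arguments it is $n-1$, whereas the idea of Table 1 needs only $\lceil\log_2n\rceil$ variables.

We ask how hard it is to find the minimum arity itself. To our knowledge, this question has not been studied. We obtain three kinds of results.

- **Exact complexity.** Deciding whether the minimum arity is at most $k$ is NEXP-complete (Theorem 2). Hardness holds for frameworks of a fixed, large bandwidth with exactly $2^k$ preferred labelings. For these, the question is simply whether the obvious lower bound $k$ is attained.
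- **Approximation of the value.** The numbers of complete and preferred labelings determine the minimum arity up to a factor of 1.37 and a lower-order term (Theorem 3). This gives a polynomial-time approximation for bounded treewidth. For bounded pathwidth, an additive error of $\varepsilon n$ is also achievable in polynomial time (Theorem 4).
- **Consequences for compilation.** Allocators of minimum arity do not always have polynomial size, even with shared subexpressions, unless $\mathrm{NEXP}=\Sigma_3^p$. If all complete labelings are listed in the input, the problem is NP-complete.

Sections 2 and 3 fix the definitions and express arity in terms of monotone maps. Section 4 connects these maps with subgraphs of hypercubes, and Section 5 turns this connection into the hardness proof. Section 6 treats approximation, and Section 7 draws the consequences for compilation. Sections 8 and 9 cover earlier work and open problems.

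## 2. Argumentation Framework

We write the labels in, out and undec as $T$, $F$ and $U$, and put $\mathbb V=\{T,F,U\}$. The connectives $\land$ and $\lor$ are minimum and maximum for the order $F<U<T$. Negation exchanges $T$ and $F$ and fixes $U$. We often omit $\land$. An empty conjunction is $T$, and an empty disjunction is $F$.

**Definition 1.** An AF is a pair $\mathcal F=\langle AR,ATT\rangle$, where $AR$ is a finite set and $ATT\subseteq AR\times AR$. A labeling $L:AR\to\mathbb V$ is *complete* if
$$L(A)=\bigwedge_{(A',A)\in ATT}\neg L(A')\qquad\text{for all }A\in AR. \tag{1}$$
The set of complete labelings is $\mathrm{Com}(\mathcal F)$. Throughout, $n=|AR|$.

The *information order* on $\mathbb V$ has $U\sqsubseteq T$ and $U\sqsubseteq F$, with $T$ and $F$ incomparable. It extends position by position to words and labelings, and "monotone" refers to this order. The least element of $\mathrm{Com}(\mathcal F)$ is the *grounded* labeling $L_g$, and the maximal elements are the *preferred* labelings [2, 3].

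A word is *Boolean* if it contains no $U$. Two words *clash* if at some position one has $T$ and the other has $F$. Equivalently, they have no common upper bound.

**Definition 2.** An AF has *bandwidth* at most $w$ if its arguments can be numbered $1,\dots,n$ so that the numbers at the two ends of each attack differ by at most $w$.

In such an AF, each argument has at most $2w$ other arguments as neighbors. The pathwidth and treewidth of the underlying undirected graph are at most $w$.

## 3. Allocation Method

### 3.1. Expressions and Monotone Functions

Expressions are built from variables and the constants $T,F,U$ with $\neg,\land,\lor$. Each connective is monotone, so every expression defines a monotone function. The converse is due to Mukaidono [4] (see also [5]). We prove it in the form needed later.

For $p\in\mathbb V^k$, let $t_p$ be the conjunction of the literals $x_j$ with $p_j=T$ and $\neg x_j$ with $p_j=F$.

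**Lemma 1.** *Let $\varphi:\mathbb V^k\to\mathbb V$ be monotone, and put*
$$D^+=\bigvee_{\varphi(p)=T}t_p,\qquad D^-=\bigvee_{\varphi(p)=F}t_p .$$
*Then the expression $D^+\lor U\neg D^-$ defines $\varphi$.*

*Proof.* At a point $x$, the term $t_p$ is $T$ iff $p\sqsubseteq x$, and it is $F$ iff $p$ clashes with $x$.

If $\varphi(x)=T$, then $D^+=T$.

If $\varphi(x)=F$, then $D^-=T$. Moreover, by monotonicity, every $p$ with $\varphi(p)=T$ clashes with $x$. So $D^+=F$, and the expression evaluates to $F$.

If $\varphi(x)=U$, then every $p\sqsubseteq x$ has $\varphi(p)=U$. So neither $D^+$ nor $D^-$ is $T$, and the expression evaluates to $U$. ∎

### 3.2. Minimum Arity

**Definition 3 ([1]).** An *allocator* $E$ maps arguments to expressions. For a valuation $v$, the labeling $E_v$ gives each $A$ the value of $E(A)$ under $v$. The allocator is *general* if the labelings $E_v$ are exactly the complete labelings. Its *arity* is the number of variables occurring in it.

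We write $\mathrm{ar}(\mathcal F)$ for the least arity of a general allocator for $\mathcal F$. The problem ARITY asks, given $\mathcal F$ and $k$, whether $\mathrm{ar}(\mathcal F)\le k$.

**Theorem 1.** *$\mathrm{ar}(\mathcal F)\le k$ iff there is a monotone surjection $\mathbb V^k\to\mathrm{Com}(\mathcal F)$.*

*Proof.* A general allocator, padded with unused variables if necessary, gives the surjection $v\mapsto E_v$. Conversely, given a surjection $f$, apply Lemma 1 to the function $v\mapsto f(v)(A)$ for each argument $A$. ∎

The minimum arity therefore depends only on the order type of $\mathrm{Com}(\mathcal F)$.

**Corollary 1.** *If $\mathcal F$ has $N$ complete labelings and $M$ preferred labelings, then*
$$\max(\log_2M,\ \log_3N)\le\mathrm{ar}(\mathcal F)\le\lceil\log_2N\rceil .$$

*Proof.* A surjection from $\mathbb V^k$ requires $N\le3^k$. If a word is mapped to a preferred labeling, so is every Boolean word above it. Hence $M\le2^k$. For the upper bound, map the Boolean words onto $\mathrm{Com}(\mathcal F)$ and all other words to $L_g$. ∎

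**Lemma 2.** *ARITY is in NEXP.*

*Proof.* Since $N\le3^n$, we may accept whenever $k\ge2n$. Otherwise, guess a table with $3^k$ labelings. Check in exponential time that it is monotone and that its entries are exactly the complete labelings. ∎

## 4. Hypercube Embedding

The hypercube $Q_k$ is the graph on the Boolean words of length $k$ in which two words are adjacent if they differ in one position. That position is the *direction* of the edge. A graph *embeds* in $Q_k$ if some injection of its vertices sends edges to edges. All graphs in this section are undirected and have no loops.

### 4.1. Cells of a Graph

**Definition 4.** Let $G$ be a graph whose vertex set $W$ has at least three elements. Its *cells* are the singletons of $W$, the edges of $G$, and $W$ itself. The poset $\mathcal C(G)$ consists of the cells, ordered by reverse inclusion.

Thus $W$ is the least cell, and the singletons are the maximal cells.

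**Lemma 3.** *Suppose that $G$ has $2^k$ vertices, where $k\ge2$. There is an order-preserving surjection $\mathbb V^k\to\mathcal C(G)$ iff $G$ embeds in $Q_k$.*

*Proof.* Let $f$ be such a surjection. Each of the $2^k$ singletons is the image of a Boolean word. So $f$ restricts to a bijection from the Boolean words to the singletons.

Consider an edge $\{s,s'\}=f(p)$. The word $p$ is not Boolean, and each Boolean word above it is mapped to $\{s\}$ or $\{s'\}$. There are therefore exactly two such words. This means that $p$ has exactly one $U$, and the Boolean words corresponding to $s$ and $s'$ are adjacent. The inverse of the bijection is an embedding.

Conversely, use an embedding to identify $W$ with the vertex set of $Q_k$. Map each Boolean word to its singleton. Map a word with one $U$ to the pair of Boolean words above it, provided that this pair is an edge of $G$. Map all remaining words to $W$. This map preserves the order, and it is surjective. ∎

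### 4.2. Colorings

Let $H$ be a graph on $\{0,1\}^d$, where $d\ge1$. We construct a graph whose embeddings encode the 3-colorings of $H$.

**Definition 5.** The vertices of $G_H$ are the pairs $(z,b)$, where $z=(u,v,e)\in\{0,1\}^d\times\{0,1\}^d\times\{0,1\}$ and $b\in\{0,\dots,7\}$. We write $\sim$ for differing in exactly one bit. The edges are:

- **(G1)** $(z,0)$–$(z',0)$, for $z\sim z'$;
- **(G2)** $(z,0)$–$(z,1)$ and $(z,0)$–$(z,2)$, for all $z$;
- **(G3)** $(u,v,0,1)$–$(u,v',0,1)$ for $v\sim v'$, and $(u,v,1,1)$–$(u',v,1,1)$ for $u\sim u'$;
- **(G4)** $(u,u,0,1)$–$(u,u,1,1)$, for all $u$;
- **(G5)** $(u,v,0,2)$–$(u,v,1,1)$, whenever $u$ and $v$ are adjacent in $H$.

We call the edges (G1) the *frame* and the edges (G2) the *spokes*. Vertices with $b\ge3$ are isolated; they bring the number of vertices up to $2^{2d+4}$.

The graph $G_H$ is bipartite, and hence triangle-free. Indeed, along each edge exactly one of two things changes: the parity of $z$, or whether $b=0$.

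**Lemma 4.** *$G_H$ embeds in $Q_{2d+4}$ iff $H$ is 3-colorable.*

*Proof.* Fix an embedding. Edges with a common endpoint receive different directions. Opposite edges of a 4-cycle receive the same direction.

Two frame edges that change the same bit of $z$ are linked by a sequence of 4-cycles in the frame, so they have the same direction. Consequently, one set of $2d+1$ directions is used by the frame at every vertex $(z,0)$. All spokes must use the remaining three directions.

For $b=1,2$, let $\delta(z,b)$ be the direction of the spoke ending at $(z,b)$. An edge $(z,b)$–$(z',b')$ of type (G3), (G4) or (G5) forms a 4-cycle with $(z',0)$ and $(z,0)$. Hence $\delta(z,b)=\delta(z',b')$.

By (G3), $\delta(u,v,0,1)$ depends only on $u$; call it $c(u)$. Likewise $\delta(u,v,1,1)$ depends only on $v$, and by (G4) it equals $c(v)$. If $u$ and $v$ are adjacent in $H$, then (G5) gives
$$c(v)=\delta(u,v,1,1)=\delta(u,v,0,2)\ne\delta(u,v,0,1)=c(u).$$
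So $c$ is a 3-coloring.

Conversely, let $c$ be a 3-coloring whose colors are the unit vectors of $\{0,1\}^3$. For each $z=(u,v,e)$, choose a bijection $\pi_z:\{0,\dots,7\}\to\{0,1\}^3$ with these properties:

- $\pi_z(0)=000$;
- $\pi_z(1)=c(u)$ if $e=0$, and $\pi_z(1)=c(v)$ if $e=1$;
- $\pi_z(2)$ is a unit vector, equal to $c(v)$ if $e=0$ and $u,v$ are adjacent in $H$.

This is possible because $c$ is proper. The map $(z,b)\mapsto(z,\pi_z(b))$ is injective. Along a spoke, it changes one of the last three bits only. Along every other edge, it changes one bit of $z$ only. It is therefore an embedding. ∎

## 5. Frameworks of Bounded Bandwidth

It remains to realize $\mathcal C(G_H)$, for an exponentially large graph $H$, as the complete labelings of a small framework. No additional labelings may arise, because Lemma 3 depends on an exact count.

### 5.1. Layered Automata

**Definition 6.** A *layered automaton* of length $m$ and width $w$ over an alphabet $\Lambda$ has state sets $S_0,\dots,S_m$, each of size at most $w$. It has initial states in $S_0$, final states in $S_m$, and transitions in $S_{j-1}\times\Lambda\times S_j$ for $1\le j\le m$. It accepts a word of length $m$ if the word labels a path from an initial state to a final state.

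A relation between several words is recognized by reading them in parallel. In a reduction, each input determines certain relations. We call such a relation *narrow* if an automaton for it can be computed from the input in polynomial time, with width bounded independently of the input.

**Lemma 5.** *A relation defined from narrow relations by a fixed first-order formula, with quantifiers ranging over words of length $m$, is narrow.*

*Proof.* Disjunction corresponds to the disjoint union of automata. Negation corresponds to the subset construction in each layer, which turns width $w$ into at most $2^w$. Existential quantification erases one component of the transition labels, and adding an unused word does not change the width. A fixed formula needs a fixed number of these operations. ∎

**Lemma 6.** *Let $\mathcal L\in\mathrm{NEXP}$. With each input $\sigma$ one can associate a graph $H_\sigma$ on $\{0,1\}^d$, with $d$ polynomial in $|\sigma|$, such that:*

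1. *$H_\sigma$ is 3-colorable iff $\sigma\in\mathcal L$;*
2. *the set of words $u_1v_1\cdots u_dv_d$ with $u,v$ adjacent in $H_\sigma$ is narrow.*

*Proof.* Write $\sigma=\sigma_1\cdots\sigma_r$. On a tape with cells $0,1,2,\dots$, put $\sigma_i$ in cell $2^i$ and an end marker in cell $2^{r+1}$. Leave the other cells blank. A fixed nondeterministic one-tape machine can collect $\sigma$ from this tape and simulate a machine for $\mathcal L$. On acceptance, it returns to cell $0$ and stays there. For some $h$ polynomial in $r$, its time and space are below $2^h$.

Apply the Cook–Levin construction to the $2^h\times2^h$ computation table, and split long clauses with auxiliary variables. The resulting 3-CNF formula is satisfiable iff $\sigma\in\mathcal L$. It has a fixed number of variables at each position $(x,y)$ of the table.

Each clause is one of finitely many patterns, placed at some $(x,y)$ and referring to positions at bounded offsets. Whether a pattern is present depends only on the initial content of cell $x$ and on the distances from $(x,y)$ to the borders, truncated at a constant.

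Next apply the standard reduction to 3-coloring [6]. It has three palette vertices, two vertices for each variable, and a fixed gadget for each clause. A gadget is attached only to the literals of its clause and to the palette. Name every vertex by a triple $(x,y,\tau)$, where $\tau$ is a bit string of fixed length, and place the palette at $(0,0)$. Unused names become isolated vertices. This defines $H_\sigma$.

Adjacency of $(x,y,\tau)$ and $(x',y',\tau')$ is a fixed Boolean combination of the following conditions, where $c$ ranges over finitely many integer constants:

- conditions on $\tau$ and $\tau'$;
- $x'-x=c$ and $y'-y=c$;
- one of $x,y,x',y'$ equals $c$ or $2^h-1-c$;
- cell $x$, or cell $x'$, initially holds a given symbol.

Write a name by interleaving the bits of $x$ and $y$, least significant first, and appending $\tau$. The first three kinds of conditions then need only bounded memory.

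For the fourth kind and a nonblank symbol, the automaton checks that $x$ has a single bit $1$, at a position $i$ for which cell $2^i$ holds that symbol. This also needs bounded memory, because the transitions may depend on the layer. The blank symbol is handled by complementation. By Lemma 5, adjacency is narrow. ∎

### 5.2. Fixed Points as Complete Labelings

**Lemma 7.** *Let $\rho:\mathbb V^m\to\mathbb V^m$ be monotone, and suppose that a layered automaton of width $w$ accepts exactly the pairs $(p,\rho(p))$. In time polynomial in $m$ and $w$, one can construct an AF of bandwidth $O(w^2)$ whose complete labelings are order-isomorphic to the fixed points of $\rho$.*

*Proof.* We first build a three-valued circuit for $\rho$, with inputs $x_1,\dots,x_m$. Put $\ell_j(T)=x_j$, $\ell_j(F)=\neg x_j$ and $\ell_j(U)=T$.

Let $f_{0,q}$ be $T$ if $q$ is initial and $F$ otherwise. Let $g_{m,q}$ be $T$ if $q$ is final and $F$ otherwise. In the following definitions, the disjunctions range over the transitions $(q,(a,b),q')$ from $S_{j-1}$ to $S_j$ that have the indicated target, source or label:
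$$f_{j,q'}=\bigvee_{\text{target }q'}f_{j-1,q}\,\ell_j(a),\qquad g_{j-1,q}=\bigvee_{\text{source }q}\ell_j(a)\,g_{j,q'},$$
$$D_j^+=\bigvee_{b=T}f_{j-1,q}\,\ell_j(a)\,g_{j,q'},\qquad D_j^-=\bigvee_{b=F}f_{j-1,q}\,\ell_j(a)\,g_{j,q'}.$$

The distributive and idempotent laws hold in Kleene's logic. Expanding $D_j^+$ gives one term $t_p$ for each accepting path whose label $(p,\rho(p))$ has $\rho(p)_j=T$. The same holds for $D_j^-$ with $F$ in place of $T$. By Lemma 1,
$$y_j=D_j^+\lor U\neg D_j^-$$
computes $\rho(x)_j$.

Now turn the circuit into an AF. By (1), an argument computes the conjunction of the negations of its attackers. An unattacked argument gives $T$, and an argument attacked only by itself gives $U$. Every gate can therefore be simulated with a number of arguments linear in its fan-in. Introduce an argument for each input $x_j$, and let its only attacker be the argument computing $\neg y_j$.

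Once the labels of the inputs are chosen, the equations (1) for all other arguments have a unique solution. This solution depends monotonically on the inputs. The remaining equations say that $x=\rho(x)$. Restriction to the inputs is thus an order isomorphism from the complete labelings to the fixed points.

Finally, put $x_j$ and the gates defined from the $j$th set of transitions into block $j$, with private copies of the constants. Each block has $O(w^2)$ arguments. Attacks occur only inside a block or between consecutive blocks. Numbering the arguments block by block gives bandwidth $O(w^2)$. ∎

### 5.3. Encoding Cells

Let $\Sigma$ be a finite set with at least three elements. Let $G$ be a triangle-free graph on $W=\{T,F\}^r\times\Sigma$. Assume that each edge either keeps the first component fixed, or keeps the second component fixed and changes one bit of the first.

Every cell of $G$ then has the form $[p]\times Z$. Here $[p]$ is the set of Boolean words above some $p\in\mathbb V^r$, and $Z$ is either $\Sigma$ or a subset of size one or two.

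**Definition 7.** The *code* of the cell $[p]\times Z$ is $p$, followed by one letter for each $Y\subseteq\Sigma$ of size one or two. That letter is $T$ if $Z\subseteq Y$, $F$ if $Z\cap Y=\emptyset$, and $U$ otherwise. Let $P\subseteq\mathbb V^m$ be the set of codes.

**Lemma 8.** *Coding is an order isomorphism from $\mathcal C(G)$ to $P$. For every $x\in\mathbb V^m$, the set $\{p\in P\mid p\sqsubseteq x\}$ has a least upper bound $\rho(x)$ in $P$. The map $\rho$ is monotone, and its set of fixed points is $P$.*

*Proof.* Consider two cells $C=[p]\times Z$ and $C'=[p']\times Z'$. If $C\supseteq C'$, then the code of $C$ is below that of $C'$ by definition.

Conversely, suppose that the code of $C$ is below that of $C'$. Then $p\sqsubseteq p'$, so $[p]\supseteq[p']$. Either $Z=\Sigma$, or the letter for $Y=Z$ shows that $Z'\subseteq Z$. Hence $C\supseteq C'$, which proves the first claim.

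If $C$ and $C'$ are disjoint, then $p$ and $p'$ clash or $Z\cap Z'=\emptyset$. In the latter case, the codes clash at the letter for $Y=Z$. So the cells whose codes lie below a given $x$ intersect pairwise.

These cells have a common vertex. This is clear if one of them is a singleton. Otherwise it follows because pairwise intersecting edges of a triangle-free graph share a vertex. Their intersection is therefore a singleton, an edge or $W$, and its code is the required least upper bound.

Increasing $x$ enlarges the set of codes below it, so $\rho$ is monotone. Its values lie in $P$, and it fixes every element of $P$. ∎

**Example 1.** Take $r=0$ and $|\Sigma|=4$, and let $G$ be either the path or the star with three edges. Any finite relation has a layered automaton of some width, so Lemmas 7 and 8 realize both posets $\mathcal C(G)$ by frameworks. Each framework has eight complete and four preferred labelings. The path embeds in $Q_2$ and the star does not. By Lemma 3 and Corollary 1, the minimum arities are $2$ and $3$, respectively.

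### 5.4. NEXP-Completeness

**Theorem 2.** *ARITY is NEXP-complete under polynomial-time many-one reductions. There is a constant $w$ such that it remains NEXP-hard on instances $(\mathcal F,k)$ in which $\mathcal F$ has bandwidth at most $w$ and exactly $2^k$ preferred labelings.*

*Proof.* Membership is Lemma 2. For hardness, fix a NEXP-complete language $\mathcal L$. Given an input $\sigma$, take $H=H_\sigma$ from Lemma 6, and put $G=G_H$ and $k=2d+4$.

Identify the bits of $u$ and $v$ with $F$ and $T$. Regard a vertex $(u,v,e,b)$ as the word $u_1v_1\cdots u_dv_d$ together with the element $(e,b)$ of $\Sigma=\{0,1\}\times\{0,\dots,7\}$. Then $G$ satisfies the assumptions of Section 5.3, and codes have length $m=2d+136$.

We claim that the set $P$ of codes is narrow. By Definition 5, the set $[p]\times Z$ is a cell exactly in these cases:

- $p$ consists entirely of $U$, and $Z=\Sigma$;
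- $p$ has exactly one $U$, lying in $u$, and $Z$ is $\{(0,0)\}$, $\{(1,0)\}$ or $\{(1,1)\}$;
- $p$ has exactly one $U$, lying in $v$, and $Z$ is $\{(0,0)\}$, $\{(1,0)\}$ or $\{(0,1)\}$;
- $p$ is Boolean, and $Z$ is a singleton or a pair permitted by (G1), (G2), (G4) or (G5).

In the last case, the permitted pairs depend only on whether $u=v$ and whether $u,v$ are adjacent in $H$. All these conditions on $p$ are narrow, and the remaining 136 letters can be read with bounded memory. This proves the claim.

The relation $\sqsubseteq$ has width one. Let $\mathrm{ub}(x,y)$ abbreviate $\forall p\in P\,(p\sqsubseteq x\to p\sqsubseteq y)$. For the map $\rho$ of Lemma 8, we have $y=\rho(x)$ iff
$$y\in P\ \land\ \mathrm{ub}(x,y)\ \land\ \forall y'\in P\,\bigl(\mathrm{ub}(x,y')\to y\sqsubseteq y'\bigr).$$
By Lemma 5, this relation is narrow.

Lemma 7 now produces, in polynomial time, a framework $\mathcal F$ with $\mathrm{Com}(\mathcal F)\cong\mathcal C(G)$. Its bandwidth is bounded by a constant independent of $\sigma$. Its preferred labelings correspond to the $2^k$ vertices of $G$. By Theorem 1 and Lemmas 3, 4 and 6,
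$$\mathrm{ar}(\mathcal F)\le k\iff G\text{ embeds in }Q_k\iff H\text{ is 3-colorable}\iff\sigma\in\mathcal L.\qquad∎$$

The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$. The following consequence therefore needs no complexity assumption.

**Corollary 2.** *For the constant $w$ of Theorem 2, ARITY on frameworks of bandwidth at most $w$ is not in NP. In particular, no polynomial-time algorithm constructs a general allocator of minimum arity for all such frameworks.*

## 6. Approximation

### 6.1. Counting Labelings

The lower bound of Corollary 1 is always within a small factor of the truth.

**Theorem 3.** *Let $\mathcal F$ have $N$ complete and $M$ preferred labelings, and put $\lambda=\max(\log_2M,\log_3N)$. Then*
$$\lambda\le\mathrm{ar}(\mathcal F)\le(2-\log_32)\,\lambda+O(\log(\lambda+2)).$$

*Proof.* Let $L_1,\dots,L_M$ be the preferred labelings. Partition $\mathrm{Com}(\mathcal F)$ into classes $P_1,\dots,P_M$ so that every member of $P_i$ is below $L_i$. Let $k_i$ be least with $3^{k_i}/(k_i+1)\ge|P_i|$. Then
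$$k_i\le\log_3|P_i|+O(\log(\lambda+2)).$$

For some $j$, at least $|P_i|$ words in $\mathbb V^{k_i}$ contain exactly $j$ occurrences of $U$. These words are pairwise incomparable. Map them onto $P_i$, map the words with fewer occurrences to $L_i$, and map the words with more occurrences to $L_g$. This gives a monotone map $f_i$ whose image contains $P_i$.

Put $k=\lceil\log_2\sum_i2^{k_i}\rceil$. By Kraft's inequality, there is a prefix code of Boolean words $c_1,\dots,c_M$ with lengths $k-k_1,\dots,k-k_M$. Map each word $c_ip\in\mathbb V^k$ to $f_i(p)$, and map all other words to $L_g$. A word above $c_ip$ also begins with $c_i$, so this surjection is monotone.

With $\theta=\log_32$, concavity gives $\sum_i|P_i|^\theta\le M^{1-\theta}N^\theta$. Therefore
$$k\le(1-\theta)\log_2M+\log_3N+O(\log(\lambda+2))\le(2-\theta)\lambda+O(\log(\lambda+2)).\qquad∎$$

**Corollary 3.** *A number between $\mathrm{ar}(\mathcal F)$ and $1.37\,\mathrm{ar}(\mathcal F)$ can be computed in polynomial time for each fixed treewidth. For arbitrary AFs, it can be computed in polynomial time with a $\Sigma_3^p$ oracle.*

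*Proof.* Complete and preferred extensions are definable in monadic second-order logic [7]. The sets satisfying a fixed such formula can be counted in polynomial time on graphs of bounded treewidth [8].

For arbitrary AFs, completeness is decidable in polynomial time, and preferredness is decidable with an NP oracle. Stockmeyer [9] showed that the solutions of a polynomial-time predicate can be counted within a factor of two in polynomial time with a $\Sigma_2^p$ oracle. His theorem relativizes, so a $\Sigma_3^p$ oracle suffices for $N$ and $M$.

In both cases we obtain an integer $\lambda'$ with $\lambda-3\le\lambda'\le\lambda$. Since $2-\log_32<1.37$, Theorem 3 shows that $\lfloor1.37\lambda'\rfloor$ is a correct answer whenever $\lambda'$ exceeds a suitable constant.

Otherwise $N$ is bounded by a constant. List the complete labelings by fixing labels one at a time, testing extendability by counting or by the oracle. Then compute the arity by exhaustive search, using Theorem 1. ∎

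### 6.2. Splitting into Blocks

For bounded pathwidth, we cut the labelings into blocks of constant length. We need a version of arity for arbitrary sets of words.

**Definition 8.** For a nonempty set $Y\subseteq\mathbb V^m$, let $\beta(Y)$ be the least $k$ such that the image of some monotone map $\mathbb V^k\to\mathbb V^m$ contains $Y$.

Clearly $\beta(Y)\le m$, and permuting positions does not change $\beta$.

**Lemma 9.** *The following hold.*

1. $\beta(\mathrm{Com}(\mathcal F))=\mathrm{ar}(\mathcal F)$.
2. $\max_i\beta(Y_i)\le\beta(Y_1\cup\dots\cup Y_t)\le\max_i\beta(Y_i)+\lceil\log_2t\rceil$.
3. $\max(\beta(Y),\beta(Y'))\le\beta(Y\times Y')\le\beta(Y)+\beta(Y')$.

*Proof.* For (1), it suffices to find a monotone map $\mathbb V^{AR}\to\mathrm{Com}(\mathcal F)$ that fixes every complete labeling. We use a variant of the completion operation of Caminada and Pigozzi [10].

Let $\Gamma$ be the monotone operator defined by the right-hand sides of equation (1). Given $x$, let $y$ be the positionwise least upper bound of the complete labelings below $x$, or the all-$U$ word if there are none. Each such labeling satisfies $L=\Gamma(L)\sqsubseteq\Gamma(y)$, so $y\sqsubseteq\Gamma(y)$. Iterating $\Gamma$ from $y$ therefore reaches a complete labeling. This labeling depends monotonically on $x$, and it equals $x$ if $x$ is complete.

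In (2), the lower bound is immediate. For the upper bound, let $\lceil\log_2t\rceil$ extra variables select one of the $t$ maps, which share their other variables. Return the all-$U$ word when the selector is unused or not Boolean.

For (3), use projections and products of maps. ∎

Fix a block length $\ell$, and let $Y_1,\dots,Y_s$ be all nonempty subsets of $\mathbb V^\ell$. For $c\in\mathbb N^s$, put
$$|c|=\sum_ic_i,\qquad\phi(c)=\beta(Y_1^{c_1}\times\dots\times Y_s^{c_s}).$$
By Lemma 9, $\phi$ is nondecreasing and subadditive. Also $\phi(c)\le\ell|c|$.

**Lemma 10.** *For fixed $\ell$, there are a constant $C$ and a polynomial-time computable function $\psi$ such that, for $c\ne0$,*
$$\phi(c)\le\psi(c)\le\phi(c)+2|c|+C.$$

*Proof.* By Fekete's lemma, the limit $\bar\phi(c)=\lim_t\phi(tc)/t$ exists and is at most $\phi(c)$. The function $\bar\phi$ is subadditive, and $\bar\phi(tc)=t\bar\phi(c)$ for positive integers $t$.

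Put $h=s\ell$. Choose a positive integer $K$ such that
$$\phi(Ke)\le K(\bar\phi(e)+h)$$
for all $e$ in the finite set $\{0,\dots,h\}^s$. Store the finitely many values $\phi(Ke)$ in the algorithm.

Given $c$, put $a=\lceil|c|/(hK)\rceil$ and $e_i=\lceil c_i/(aK)\rceil\le h$. Define $\psi(c)=a\,\phi(Ke)$. Since $c\le aKe$ coordinatewise, we have $\phi(c)\le\psi(c)$.

In the other direction, $|aKe-c|\le saK$. Hence
$$\psi(c)\le\bar\phi(aKe)+aKh\le\phi(c)+\ell saK+aKh=\phi(c)+2aKh\le\phi(c)+2|c|+2hK.\qquad∎$$

**Theorem 4.** *For each $w$ and each $\varepsilon>0$, there exists a polynomial-time algorithm that, given an AF $\mathcal F$ of pathwidth at most $w$, returns a number between $\mathrm{ar}(\mathcal F)$ and $\mathrm{ar}(\mathcal F)+\varepsilon n$.*

*Proof.* For fixed $w$, a path decomposition of width at most $w$ can be found in polynomial time [11]. Read the labels of the arguments in order of first appearance in the decomposition.

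At any moment, at most $w+1$ arguments have been read and still have an unread neighbor. For each of them, store its label and the conjunction of the negated labels of the attackers read so far. Check equation (1) for an argument as soon as it and all its neighbors have been read. This gives a layered automaton for $\mathrm{Com}(\mathcal F)$ of width at most $2^\omega$, where $\omega=4(w+1)$.

Choose $\ell\ge2(\omega+2)/\varepsilon$ and put $r=\lceil n/\ell\rceil$. Pad the words with $U$ to length $r\ell$, which does not change $\beta$.

Fix the states at the $r+1$ block boundaries, beginning with an initial state and ending with a final state. The words accepted through these states form a product of $r$ subsets of $\mathbb V^\ell$. If this product is nonempty, record the vector $c$ that counts how often each $Y_i$ occurs as a factor.

The set $R$ of recorded vectors has at most $(r+1)^s$ elements. Dynamic programming over blocks, states and partial count vectors computes $R$ in polynomial time.

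There are at most $2^{\omega(r+1)}$ products, and their union is the set of padded complete labelings. By Lemma 9,
$$\max_{c\in R}\phi(c)\le\mathrm{ar}(\mathcal F)\le\max_{c\in R}\phi(c)+\omega(r+1).$$
Return $\max_{c\in R}\psi(c)+\omega(r+1)$. By Lemma 10, this is an upper bound on $\mathrm{ar}(\mathcal F)$ with error at most
$$(\omega+2)r+\omega+C\le\varepsilon n/2+O(1).$$
The error is at most $\varepsilon n$ for all sufficiently large $n$. Smaller frameworks are solved by exhaustive search. ∎

The proof shows that the constant $K$ in Lemma 10 exists, but it gives no bound on $K$ and no way to find it. Theorem 4 is thus an existence result for each pair $(w,\varepsilon)$.

## 7. Discussion

### 7.1. Size of Optimal Allocators

Corollary 2 leaves open whether short optimal allocators exist and are merely hard to find. This is unlikely as well.

**Corollary 4.** *Let $w$ be as in Theorem 2. Suppose that every AF of bandwidth at most $w$ has a general allocator of minimum arity whose size is polynomial in $n$, with shared subexpressions counted once. Then $\mathrm{NEXP}=\Sigma_3^p$.*

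*Proof.* To decide the instances of Theorem 2, guess an allocator $E$ of polynomial size and arity at most $k$. It is general iff, for all valuations $v$ and labelings $L$, there is a valuation $v'$ such that $E_v$ is complete and, if $L$ is complete, $E_{v'}=L$. This is a $\Sigma_3^p$ procedure for a NEXP-hard problem. ∎

### 7.2. Starting from Enumerated Labelings

The first construction of general allocators, reviewed in Section 3 of [1], starts from a list of all complete labelings. Minimizing arity is hard even after this list has been computed.

**Corollary 5.** *ARITY is NP-complete if the input also contains a list that is promised to consist of exactly the complete labelings.*

*Proof.* Let the list have $N$ entries. If $k\ge\lceil\log_2N\rceil$, accept. Otherwise $3^k\le N^2$, and the table of a monotone surjection is a certificate of polynomial size.

For hardness, take an explicitly given graph $H$, and pad it with isolated vertices to the next power $2^d\ge2$. The set $\mathbb V^{2d+136}$ has size polynomial in that of $H$. So the map $\rho$ for $G_H$ can be tabulated, and an automaton with one path for each pair $(p,\rho(p))$ has polynomial width.

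Lemma 7 gives the framework. Evaluating its gates on the codes in $P$ gives the list. By Lemmas 3 and 4, the minimum arity is at most $2d+4$ iff $H$ is 3-colorable. ∎

## 8. Related Work

### 8.1. Argumentation and Three-valued Logic

General allocators, their arity and the feedback vertex set bound are due to Moriguchi and Takahashi [1]. Theorem 1 is a direct consequence of Mukaidono's characterization [4].

Realizability, studied for example by Linsbichler, Pührer and Strass [12], asks for a framework with a prescribed set of labelings. We prescribe only their order type and allow auxiliary arguments, but we need polynomial size and bounded bandwidth for exponentially many labelings. The role of pairwise consistency in Lemma 8 is familiar from Plotkin's work [13] on retracts of powers of $\mathbb V$.

Dunne [7] showed that standard acceptance problems are tractable for bounded treewidth. Fichte, Hecher and Meier [14] give algorithms for counting extensions in the same setting. Theorem 2 shows that minimum arity behaves differently, even though it depends only on the poset of complete labelings.

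### 8.2. Hypercubes and Succinct Graphs

Describing hypercube embeddings by edge directions goes back to Havel and Morávek [15]. For explicitly given graphs, Afrati, Papadimitriou and Papageorgiou [16] proved that embeddability in some hypercube is NP-complete. Cybenko, Krumme and Venkataraman [17] treated a prescribed dimension. We use the reduction of Lemma 4 because it needs to produce a spanning subgraph that can be described with bounded memory.

The passage from NP-hardness to NEXP-hardness for succinct inputs is due to Papadimitriou and Yannakakis [18]. Feigenbaum, Kannan, Vardi and Viswanathan [19] studied graphs given by ordered binary decision diagrams, and Sawitzki [20] considered PSPACE-hard problems for diagrams of constant width. Lemma 6 is a variation on these techniques. Efficient approximation of problems that are hard because of succinctness also appears in the work of Marathe, Hunt, Stearns and Radhakrishnan [21].

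## 9. Conclusion

We have shown that deciding the minimum arity of a general allocator is NEXP-complete, already for a fixed bound on the bandwidth. On the same frameworks, its value can be approximated in polynomial time, both within a factor of 1.37 and within an additive error of $\varepsilon n$. Three questions remain open.

- **Hardness of approximation.** Our reduction concerns the exact value. We do not know whether approximation within an additive constant, or within some factor greater than one, is still NEXP-hard.
- **Small width.** The constant in Theorem 2 comes from repeated subset constructions and is very large. The complexity for frameworks whose underlying graph is a tree is not settled here.
- **Other classes.** Our frameworks contain self-attacks. It would be interesting to classify the problem for bipartite frameworks and for symmetric frameworks.
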